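# Transfer Learning with Unknown Transformations: The Computational Price of Distortion under LWE

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypothesis transfer learning relates a target task to source features through an invertible transformation of the output. Minami, Fukumizu, Hayashi and Yoshida showed that the usual procedure is consistent only for affine transformations, and they proposed estimating the transformation from data. This paper determines what such estimation costs in polynomial time.

We consider squared loss, bounded responses and arbitrary input distributions. The data transformation and the domain-specific factor are linear in $d$ bounded parameters, and the slopes of the transformation vary by at most a factor $\kappa$. Up to logarithms, least squares attains excess risk $d/n$ for every $\kappa$, and a polynomial-time algorithm attains $\kappa d/n$, whether or not the transformation is affine.

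Our main theorem shows that the latter rate is optimal, assuming the polynomial hardness of learning with errors (LWE). When $d$ and $\kappa$ are fixed powers of $n$, no polynomial-time learner, proper or improper, improves on $\min\{1,\kappa d/n\}$ by a power of $n$. This holds already for well-specified affine models with binary responses. Under the same assumption, the factor $\kappa$ is also optimal in front of the approximation error, and it persists for a known logarithmic transformation when $n\gtrsim\kappa^2d$.

## 1 Introduction

Transfer learning uses knowledge from a source task to reduce the data needed for a target task. In hypothesis transfer learning (HTL), that knowledge is a feature map $f_s$, and the two tasks are linked by a transformation of the output [1, 2]. If the transformation captures the shift between the domains, only a simple domain-specific factor remains to be learned.

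Minami et al. [3] asked which transformations should be used. Under regularity conditions, they proved that transforming, regressing and transforming back is consistent for all target distributions only if the transformation is affine in the output. This gives the model $g_1(f_s)+g_2(f_s)g_3(x)$, whose three components they estimate jointly. Their risk bounds concern exact minimizers, while their algorithm is guaranteed to reach only a stationary point. It remains to ask how much of the statistical benefit an efficient method can obtain once the transformation has to be learned.

This study answers that question for data transformations that are linear in their parameters. The answer depends on the *distortion* $\kappa$, the ratio of the largest to the smallest slope of the transformation.

The contributions, all for squared loss and bounded responses, are as follows.

- Least squares attains risk $\tilde O(d/n)$ for every $\kappa$. A polynomial-time algorithm attains $\tilde O(\kappa d/n)$, for affine and non-affine transformations alike (Theorem 4.1).
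- Under LWE, the polynomial-time rate $\min\{1,\kappa d/n\}$ has the optimal exponent at every polynomial scaling of $d$ and $\kappa$, already for well-specified affine models (Theorem 4.3). This is the main result.
- Under LWE, efficient methods must also amplify model misspecification by essentially $\kappa$, at every polynomial sample size (Theorem 4.5).
- A known affine transformation incurs no such cost. Under LWE, a known non-affine one can (Theorem 4.6).

The table gives the worst-case rates up to arbitrarily small powers of $n$, when $d\le n$ and $\kappa$ are powers of $n$. The lower bounds involving $\kappa$ assume LWE.

| Transformation | Unlimited time | Polynomial time |
|---|---|---|
| Known, affine | $d/n$ | $d/n$ |
| Known, general, with $n\gtrsim\kappa^2d$ | $d/n$ | $\kappa d/n$ |
| Unknown, affine | $d/n$ | $\min\{1,\kappa d/n\}$ |
| Unknown, general | $d/n$ | $\min\{1,\kappa d/n\}$ |

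In this setting, the affine form is a computational advantage when the transformation is known. Once it is estimated, the affine class is as hard as the class of all transformations with the same distortion.

## 2 Transfer Learning via Invertible Transformation

### 2.1 Model and Distortion

We observe $n$ independent copies of $(x,y)\in\mathcal X\times[-1,1]$ and have access to source features $f_s(x)$. Write $f^*(x)=\mathbb E[y\mid x]$, and let $\|\cdot\|$ be the $L^2$ norm under the input distribution. The excess risk of an estimator $\hat f$ is $\mathbb E\|\hat f-f^*\|^2$.

Given known features $\Phi$ and $\Psi$, the domain-specific factor and the data transformation are
$$g_\theta(x)=\langle\gamma,\Phi(x)\rangle,\qquad \phi_\theta(p,u)=\langle\omega,\Psi(p,u)\rangle,\qquad \theta=(\gamma,\omega)\in\mathbb R^d .$$
The predictor $f_\theta(x)$ is the solution $p$ of
$$\phi_\theta(p,f_s(x))=g_\theta(x).\tag{1}$$
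With $z(p,x)=(\Phi(x),-\Psi(p,f_s(x)))$, this equation reads $\langle\theta,z(p,x)\rangle=0$.

**Assumption 2.1 (Boundedness).** Each coordinate of $z$ lies in $[-1,1]$ and is 1-Lipschitz in $p\in[-1,1]$. Moreover, $\|\theta\|_\infty\le\Lambda$ for a given $\Lambda\ge1$.

**Assumption 2.2 (Invertibility with distortion $\kappa$).** For every $x\in\mathcal X$, Eq. (1) has a solution in $[-1,1]$, and
$$\frac1\kappa\le\frac{\phi_\theta(p',f_s(x))-\phi_\theta(p,f_s(x))}{p'-p}\le1\qquad(-1\le p<p'\le1).$$

Eq. (1) is unchanged when $\theta$ is rescaled, so the upper bound 1 is a normalization. Let $\Theta_\kappa$ be the set of parameters satisfying both assumptions, which we take to be nonempty. Define the approximation error
$$\mathcal E_\kappa=\inf_{\theta\in\Theta_\kappa}\|f_\theta-f^*\|^2 .$$
A distribution is *well specified* if $f^*=f_\theta$ for some $\theta\in\Theta_\kappa$.

Eq. (1) transforms the conditional mean rather than the noisy response. The two operations agree for affine $\phi$, and allowing other $\phi$ does not conflict with Theorem 2.4 of [3].

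**Example 1 (Known affine transformation).** Let $\phi(p,u)=a(u)p-c(u)$ with known $a\in[1/\kappa,1]$ and $|c|\le1$. Then $f_\theta=(c+\langle\gamma,\Phi\rangle)/a$ is linear in the known features $(c,\Phi)/(\kappa a)$. The model can therefore be rewritten with $\phi(p,u)=p$, distortion 1 and parameter bound $\kappa\Lambda$.

**Example 2 (Known logarithmic transformation).** Let $g(x)=\langle\gamma,x\rangle$ with $x\in[-1,1]^{d-1}$. For a given $A\in(0,1]$, let $\phi=\phi_{A,\kappa}$, where
$$\phi_{A,\kappa}(p)=\begin{cases}p,&p\le A/\kappa,\\ (A/\kappa)\{1+\log(\kappa p/A)\},&A/\kappa\le p\le A,\end{cases}$$
continued with slope $1/\kappa$ for $p\ge A$.

**Example 3 (Unknown affine transformation).** Let $x$ and $u=f_s(x)$ lie in $[-1,1]^{\lfloor d/3\rfloor}$. Take $\phi(p,u)=\langle\alpha,u\rangle p-\langle\beta,u\rangle$ and $g(x)=\langle\gamma,x\rangle$. Then
$$f_\theta(x)=\underbrace{\frac{\langle\beta,f_s\rangle}{\langle\alpha,f_s\rangle}}_{g_1(f_s)}+\underbrace{\frac1{\langle\alpha,f_s\rangle}}_{g_2(f_s)}\cdot\underbrace{\langle\gamma,x\rangle}_{g_3(x)} .$$
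This is an affine transfer model, and the slope condition says that $1\le g_2\le\kappa$.

### 2.2 Relation to Existing Methods

Direct learning, linear feature extraction and offset HTL [1] have $\kappa=1$. Du et al. [2] analyze prescribed transformations. Minami et al. [3] estimate the transformation, placing the linear structure on $g_1$ and $g_2$. We place it on the inverse map $\phi$. The two parameterizations give different function classes, and our theorems concern the latter.

If $\phi$ does not depend on $f_s$, Eq. (1) is a monotone single-index model. Such models are efficiently learnable by the Isotron and its relatives [4, 5]. A second-order variant gives fast rates for a known link with derivative bounded below [6]. For bi-Lipschitz links, Gollakota et al. [7] obtain an approximation factor equal to the slope ratio. Related guarantees appear in [8, 9].

Our algorithm combines known ideas. It uses the forecast itself as a feature and solves for a fixed point, as in defensive forecasting and $\Phi$-regret minimization [10, 11]. Its analysis uses the log-determinant bound for online ridge regression [12]. Its role here is to supply the upper bound that the main theorem matches.

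Computational barriers governed by a condition number are known in sparse regression, for methods that must output a sparse vector [13, 14]. For halfspaces with random classification noise, a quadratic gap in the accuracy parameter is known for statistical query algorithms [15]. Our lower bounds apply to all polynomial-time predictors, and the gap in sample size can be an arbitrarily large polynomial in $d$.

The reduction builds on continuous versions of LWE [16, 17] and on the hardness of learning a single high-frequency cosine [18]. Monomial lifts of LWE samples were used to prove hardness for halfspaces in [19, 20]. The step that is new, to our knowledge, is to randomize the frequency so that the regression function becomes a rational function of constant degree. The frequencies that cannot be simulated are hidden in the observation noise.

## 3 Modeling and Estimation

The map $\theta\mapsto f_\theta$ is nonlinear, and its squared loss need not be convex. However, $\langle\theta,z(p,x)\rangle$ is linear in $\theta$. Viewed as a correction to a prediction $p$, it moves $p$ at least a fraction $1/\kappa$ of the way to $f_\theta(x)$, without overshooting. We therefore fit such corrections by ridge regression and predict a value that needs no correction.

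**Algorithm 1 (Fixed-point ridge regression).** Set $\theta_0=0$. For $i=1,\dots,n$:

1. Define a predictor $p_i$ as follows. Given $x$, put $G(p)=\langle\theta_{i-1},z(p,x)\rangle$. If $G(1)\ge0$, let $p_i(x)=1$. Otherwise, if $G(-1)\le0$, let $p_i(x)=-1$. Otherwise, find by bisection a point $p_i(x)$ with $|G(p_i(x))|\le1/n$.
2. Put $z_i=z(p_i(x_i),x_i)$ and $r_i=y_i-p_i(x_i)$.
3. Let $\theta_i$ minimize $\Lambda^{-2}\|\theta\|_2^2+\sum_{j\le i}(r_j-\langle\theta,z_j\rangle)^2$ over $\mathbb R^d$.

Return $\hat f=n^{-1}\sum_{i=1}^np_i$.

Comparison with $\theta=0$ gives $\|\theta_i\|_2\le2\Lambda\sqrt n$. Hence $G$ is $2\Lambda\sqrt{nd}$-Lipschitz, and bisection takes $O(\log(2nd\Lambda))$ steps. The number of arithmetic operations and feature evaluations is polynomial in $n$, $d$ and $\log\Lambda$. The algorithm does not use $\kappa$.

## 4 Theoretical Results

We first state the upper bounds and then the matching lower bounds. The proofs are in the Supplementary Material.

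### 4.1 Excess Risk Bounds

**Theorem 4.1.** *For every distribution on $\mathcal X\times[-1,1]$ and every $\kappa\ge1$, the following hold.*

*(i) The least squares estimator over $\{f_\theta:\theta\in\Theta_\kappa\}$ has excess risk at most $2\mathcal E_\kappa+C_0\,d\log(en)/n$, where $C_0$ is universal.*

*(ii) The output of Algorithm 1 satisfies*
$$\mathbb E\|\hat f-f^*\|^2\le\kappa\left(\mathcal E_\kappa+\frac{9d\log(e+n\Lambda^2)}n\right).\tag{2}$$

For $d\le n$, the order $d/n$ cannot be improved: inputs uniform on the standard basis give the classical problem of estimating order $d$ unrelated means.

By Example 1, a known affine transformation is learned at rate $d\log(e+n\kappa\Lambda)/n$ in polynomial time. Also, (2) holds for all $\kappa$ at once. Taking $\kappa=1$ shows that Algorithm 1 is as good as any direct or offset model in the class, up to the estimation term.

### 4.2 Computational Lower Bounds

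Let $\chi_m$ be the law of $N(0,m^2)$ rounded to the nearest integer. An LWE sample with secret $\zeta\in\mathbb Z^m$ and modulus $q$ is a pair
$$(a,b),\qquad a\sim\mathrm{Unif}(\mathbb Z_q^m),\quad b=\langle a,\zeta\rangle+e \bmod q,$$
where $e\sim\chi_m$ is independent of $a$.

**Assumption 4.2 (LWE).** Fix any integer $c\ge2$, let $q$ be the smallest prime at least $m^c$, and draw $\zeta\sim\chi_m^m$. No randomized $\mathrm{poly}(m)$-time algorithm distinguishes independent LWE samples from uniform samples in $\mathbb Z_q^m\times\mathbb Z_q$ with advantage at least $1/2$ for all large $m$.

This assumption follows from the worst-case quantum hardness of approximating the shortest vector length in a lattice within polynomial factors [21, 22].

A *polynomial-time learner* is a randomized algorithm that receives the model description, the sample and a test input. It returns a prediction in time polynomial in $n$, $d$, $\kappa$ and the input bit length. Its prediction function need not belong to the model.

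**Theorem 4.3 (Main theorem).** *Suppose Assumption 4.2 holds. Fix $\delta>0$ and rational $\tau_1,\tau_2>0$, and let $d=\lceil n^{\tau_1}\rceil$ and $\kappa=\lceil n^{\tau_2}\rceil$. For every polynomial-time learner and infinitely many $n$, there is a well-specified distribution for Example 3, with $\Lambda=1$ and $y\in\{-1,1\}$, on which*
$$\mathbb E\|\hat f-f^*\|^2>n^{-\delta}\min\Bigl\{1,\frac{\kappa d}n\Bigr\}.$$

The zero predictor has excess risk at most 1. Together with (2), the theorem therefore determines the polynomial-time exponent for all such $\tau_1,\tau_2$.

The proof rests on one identity. If $\Gamma$ has the Gamma distribution with integer shape $L$ and unit scale, then
$$\mathbb E\cos(\lambda\Gamma t)=\operatorname{Re}(1-\mathrm i\lambda t)^{-L}=\frac{\operatorname{Re}(1+\mathrm i\lambda t)^L}{(1+\lambda^2t^2)^L}.\tag{3}$$
Let $t$ be a secret linear form. The right side is an affine transfer model in monomial features, with $\kappa$ roughly $\lambda^{2L}$. The left side is a mixture of cosines, and all but its lowest frequencies can be generated from LWE samples. Those frequencies have total weight roughly $\lambda^{-L}=\kappa^{-1/2}$. Their absence cannot be detected from substantially fewer than $\kappa$ noisy observations.

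In particular, invertibility alone does not give efficient learning at any polynomial rate.

**Corollary 4.4.** *Under Assumption 4.2, there is no integer $K\ge1$ and polynomial-time learner with excess risk at most $Kd^Kn^{-1/K}$ on all well-specified instances of Example 3 with $\Lambda=1$ and $\kappa\le n$.*

This is Theorem 4.3 with $\tau_1=1/(4K^2)$, $\tau_2=1$ and $\delta=1/(2K)$. On the same instances, least squares attains $O(d\log(en)/n)$.

The first term of (2) also has the optimal exponent of $\kappa$.

**Theorem 4.5 (Misspecification).** *Suppose Assumption 4.2 holds, and fix $\delta\in(0,1]$ and an integer $K\ge1$. No polynomial-time learner for Example 3 with $\Lambda=1$ satisfies, for all $n,d,\kappa$ and all distributions,*
$$\mathbb E\|\hat f-f^*\|^2\le Kd^K\kappa^{1-\delta}\,\mathcal E_\kappa+K(d\kappa)^Kn^{-1/K}.\tag{4}$$

Finally, knowing the transformation need not remove the cost if it is not affine.

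**Theorem 4.6 (Known non-affine transformation).** *Suppose Assumption 4.2 holds. Take $\delta,\tau_1,\tau_2,d,\kappa$ as in Theorem 4.3, with $\tau_1+2\tau_2\le1$. For every polynomial-time learner and infinitely many $n$, there are a value $A$, given to the learner, and a well-specified distribution for Example 2, with $\Lambda=1$ and $y\in\{-1,1\}$, on which*
$$\mathbb E\|\hat f-f^*\|^2>n^{-\delta}\,\frac{\kappa d}n .$$

## 5 Conclusions

For linearly parameterized data transformations, distortion has no effect on the statistical rate, up to logarithms. Under LWE, it multiplies both the estimation error and the approximation error of efficient methods, and the exponent of $\kappa$ in each term is one. Restricting an unknown transformation to be affine does not lower this worst-case cost. Restricting the range of the scale function $g_2$ does.

The lower bounds use binary responses, and in Theorems 4.3 and 4.5 the source features coincide with the input features. We make no claim for Gaussian noise or for weakly dependent features. The polynomial-time rate for known non-affine transformations with $n\ll\kappa^2d$ is also left open.

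---

# Supplementary Material

## A Proofs

### A.1 Proof of Theorem 4.1

**(i)** We use Theorem 11.5 of [23]. If $|y|\le1$ and $\mathcal F$ is a class of $[-1,1]$-valued functions whose subgraphs have VC dimension at most $V\ge1$, then least squares over $\mathcal F$ has excess risk at most
$$2\inf_{f\in\mathcal F}\|f-f^*\|^2+C_0V\log(en)/n .$$
In our class a minimizer exists, since $\Theta_\kappa$ is compact and $f_\theta(x)$ is continuous in $\theta$.

For $p\in[-1,1]$, monotonicity gives
$$p\le f_\theta(x)\iff\langle\theta,z(p,x)\rangle\ge0 .$$
For $|p|>1$, the left side does not depend on $\theta$. Homogeneous halfspaces in $\mathbb R^d$ have VC dimension $d$, so we may take $V=d$.

**(ii)** Let $M_i$ be the minimum value in step 3, with $M_0=0$. Put
$$V_i=\Lambda^{-2}I+\sum_{j\le i}z_jz_j^\top,\qquad w_i=z_i^\top V_{i-1}^{-1}z_i,\qquad G_i=\langle\theta_{i-1},z_i\rangle .$$
The objective at step $i-1$ equals $M_{i-1}+(\theta-\theta_{i-1})^\top V_{i-1}(\theta-\theta_{i-1})$. Adding the $i$-th squared residual and minimizing gives
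$$M_i-M_{i-1}=\frac{(r_i-G_i)^2}{1+w_i}.$$

In the first two cases of step 1, $r_iG_i\le0$. In the third, $r_iG_i\le2/n$. Since $r_i^2\le4$ and $w/(1+w)\le\log(1+w)$,
$$M_i-M_{i-1}\ge r_i^2-4\log(1+w_i)-4/n .$$
By the matrix determinant lemma and $\|z_i\|_2^2\le d$,
$$\sum_i\log(1+w_i)=\log\det(\Lambda^2V_n)\le d\log(1+n\Lambda^2).$$
Fix $\theta\in\Theta_\kappa$. Then $M_n\le d+\sum_i(r_i-\langle\theta,z_i\rangle)^2$. Combining the last three bounds,
$$\sum_{i=1}^n\bigl\{r_i^2-(r_i-\langle\theta,z_i\rangle)^2\bigr\}\le9d\log(e+n\Lambda^2).\tag{S.1}$$

Now condition on the first $i-1$ observations and on $x_i$, and suppress the argument $x_i$. By Eq. (1) and Assumption 2.2,
$$\langle\theta,z_i\rangle=\phi_\theta(f_\theta,f_s)-\phi_\theta(p_i,f_s)=c_i(f_\theta-p_i)$$
for some $c_i\in[1/\kappa,1]$ that does not depend on $y_i$. The conditional mean of the $i$-th summand in (S.1) is therefore
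$$(f^*-p_i)^2-\bigl(f^*-(1-c_i)p_i-c_if_\theta\bigr)^2 .$$
By convexity, this is at least
$$c_i(f^*-p_i)^2-c_i(f^*-f_\theta)^2\ge\kappa^{-1}(f^*-p_i)^2-(f^*-f_\theta)^2 .$$
The function $p_i$ is independent of $x_i$. Taking expectations in (S.1) yields
$$\frac1n\sum_i\mathbb E\|p_i-f^*\|^2\le\kappa\left(\|f_\theta-f^*\|^2+\frac{9d\log(e+n\Lambda^2)}n\right).$$
Jensen's inequality and an infimum over $\theta$ give (2). ∎

### A.2 Simulating Mixtures of Cosines

Fix an integer $k\ge1$, and let $m\ge2$. Let $\xi\in\mathbb R^k$ be either a scaled Gamma variable of fixed integer shape (with $k=1$) or a centered isotropic Gaussian vector. Its scale is computable in polynomial time and lies between 1 and $\mathrm{poly}(m)$. Define
$$h(t)=\mathbb E\cos(2\pi\langle\xi,t\rangle),\qquad S=\{\zeta\in\mathbb Z^m:\|\zeta\|_1\le m^3\}.$$
By Markov's inequality, an LWE secret belongs to $S$ with probability $1-o(1)$.

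**Lemma A.1.** *Let $A\in(0,1]$. There is a procedure that turns input samples $(a,b)$ into independent pairs $(W,y)$, with $W$ uniform on $[-1,1]^{k\times m}$ and $y\in\{-1,1\}$. It uses at most two input samples per pair on average, and it has the following properties.*

*(i) If the input is uniform, then $\mathbb E[y\mid W]=0$.*

*(ii) If the input is LWE with a fixed secret $\zeta\in S$, then*
$$\bigl|\mathbb E[y\mid W]-Ah(W\zeta)\bigr|\le A\bigl\{\Pr(\|\xi\|_\infty<m)+4\pi m^3/q\bigr\}.$$

*Proof.* Draw $\xi$. If $\|\xi\|_\infty<m$, output a uniform $W$ and an independent uniform sign.

Otherwise, choose $j$ with $|\xi_j|\ge m$, and draw the rows $W_i$, $i\ne j$, uniformly. Put
$$c=\sum_{i\ne j}\xi_iW_i,\qquad o=c-|\xi_j|\mathbf 1,\qquad \ell=2|\xi_j| .$$
Take a fresh input sample $(a,b)$, with $a\in\{0,\dots,q-1\}^m$. Independently draw $U$ uniformly from $[0,1)^m$ and $J$ uniformly from $\{0,\dots,\lceil\ell\rceil-1\}^m$. With $\operatorname{frac}$ denoting the coordinatewise fractional part, set
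$$v=(a+U)/q,\qquad Z=o+\operatorname{frac}(v-o)+J .$$
Repeat this attempt, keeping $\xi$ and the rows already drawn, until $Z\in o+[0,\ell)^m$. Then set $W_j=(Z-c)/\xi_j$, and draw $y\in\{-1,1\}$ with mean $A\cos(2\pi b/q)$.

The vector $v$ is uniform on $[0,1)^m$, so $Z$ is uniform on $o+[0,\lceil\ell\rceil)^m$. An attempt succeeds with probability
$$(\ell/\lceil\ell\rceil)^m\ge e^{-m/\ell}\ge e^{-1/2}>1/2 .$$
On success, $W_j$ is uniform on $[-1,1]^m$, whatever $\xi$ and the other rows are. Thus $W$ is uniform and independent of $\xi$.

For uniform input, the accepted $b$ is uniform on $\mathbb Z_q$ and independent of $(\xi,W)$. This proves (i).

For LWE input, the accepted error $e$ has law $\chi_m$ and is independent of $(\xi,W)$. We have $\xi^\top W=Z$, and both $Z-v$ and $\zeta$ are integer vectors. Hence
$$\frac bq\equiv\langle\xi,W\zeta\rangle+\frac{e-\langle U,\zeta\rangle}q\pmod1 .$$
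It follows that $\cos(2\pi b/q)$ differs from $\cos(2\pi\langle\xi,W\zeta\rangle)$ by at most $2\pi(|e|+m^3)/q$. Average conditionally on $W$, using $\mathbb E|e|\le m^3$. The event $\|\xi\|_\infty<m$ contributes at most $A$ times its probability. This proves (ii). ∎

Let $X$ be $W$ rounded down entrywise to $m$ binary places. Only $(X,y)$ will be passed to a learner. Stopping after $m$ attempts and computing with sufficiently many, but polynomially many, bits changes the law of $(X,y)$ by $2^{-\Omega(m)}$ in total variation. The procedure then runs in polynomial time. We generate only polynomially many pairs, so these errors are absorbed in the $o(1)$ terms below.

### A.3 A General Reduction

Let $n,B,M$ be positive integers and $A,\varepsilon$ positive rationals, all computable in time $\mathrm{poly}(m)$. Suppose that $A\le1/4$ and that $n,B,M,1/A,1/\varepsilon$ are at most $\mathrm{poly}(m)$. Put
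$$\rho=\tfrac14(13m^3M)^{-k}.$$
We impose two conditions.

**(C1)** $\Pr(\|\xi\|_\infty<m)\le\varepsilon$, $\ \mathbb E\|\xi\|_1\le M$, and $\varepsilon^2=o(\rho)$.

**(C2)** For each $\zeta\in S$ there is a function $F_\zeta$, computable from $\zeta$ to $m$ bits in polynomial time, with $|F_\zeta(X)-Ah(X\zeta)|\le A\varepsilon$ for all $X$.

In particular, $|F_\zeta|\le1/2$ for large $m$.

**Proposition A.2.** *Suppose Assumption 4.2, (C1) and (C2) hold. Consider either of the following families of distributions, with $y\in\{-1,1\}$.*

*(a) The input is $(I,X)$, with $I$ uniform on $\{1,\dots,B\}$ and independent of $X$. The regression function is $F_{\zeta_I}(X)$, for arbitrary $\zeta_1,\dots,\zeta_B\in S$. In this case, assume $nA^2\varepsilon^2/B\to0$.*

*(b) $B=1$, the input is $X$, and the regression function is uniformly within $3A\varepsilon$ of $F_\zeta$ for some $\zeta\in S$.*

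*No $\mathrm{poly}(m)$-time learner using $n$ observations has excess risk at most $A^2\rho/16$ on the whole family for all large $m$.*

*Proof.* Choose the constant $c$ in Assumption 4.2 so that $q\ge26m^3/\varepsilon$ for large $m$. We build a distinguisher from a learner with the stated guarantee.

*Step 1: the simulated signal.* Fix $\zeta\in S$, and let $\mu(X)=\mathbb E[y\mid X]$ for the output of Lemma A.1 on LWE input. Rounding changes $h(W\zeta)$ by at most $2\pi Mm^32^{-m}$, which is at most $\varepsilon/2$ for large $m$. Therefore
$$|\mu(X)-Ah(X\zeta)|\le2A\varepsilon,\qquad|\mu(X)-F_\zeta(X)|\le3A\varepsilon.\tag{S.2}$$

Put $r=1/(13M)$. If $\|t\|_\infty\le r$, then $h(t)\ge1-2\pi Mr\ge1/2$. For $\zeta\neq0$, the coordinates of $W\zeta$ are independent, and each has a symmetric log-concave density supported in $[-m^3,m^3]$. Hence
$$\Pr(\|W\zeta\|_\infty\le r)\ge(r/m^3)^k,$$
and this also holds for $\zeta=0$. Thus $\mathbb Eh(W\zeta)^2\ge\rho$. With (S.2), the rounding bound and (C1),
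$$\|\mu\|\ge A(\sqrt\rho-3\varepsilon)=(1-o(1))A\sqrt\rho.\tag{S.3}$$

*Step 2: the distinguisher.* Draw $i_0$ uniformly from $\{1,\dots,B\}$. For $i\ne i_0$, draw independent secrets $\zeta_i$ from $\chi_m^m$ conditioned on $S$.

Generate $n$ training observations as follows. Draw $I$ uniformly. If $I=i_0$, obtain $(X,y)$ from Lemma A.1. Otherwise, draw $X$ and a response with mean $F_{\zeta_I}(X)$.

Run the learner and fix its random bits. Let $\hat f(X)$ be its prediction at $(i_0,X)$, clipped to $[-1,1]$. Generate $N=\lceil m/(A^2\rho)^2\rceil$ further pairs by Lemma A.1, and compute
$$T=\frac1N\sum_{j=1}^N\bigl\{2y_j\hat f(X_j)-\hat f(X_j)^2\bigr\}.$$
Declare "LWE" if $T\ge A^2\rho/2$.

This takes polynomial time. The summands lie in $[-3,1]$, so by Hoeffding's inequality $T$ is within $A^2\rho/8$ of $\mathbb E[T\mid\hat f]$ with probability $1-o(1)$.

*Step 3: uniform input.* Lemma A.1(i) gives $\mathbb E[T\mid\hat f]=-\|\hat f\|^2\le0$. The distinguisher declares "LWE" with probability $o(1)$.

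*Step 4: LWE input.* Condition on $\zeta\in S$, and put $\zeta_{i_0}=\zeta$. The secrets $\zeta_1,\dots,\zeta_B$ are now i.i.d. and independent of $i_0$.

In case (a), first consider an ideal experiment in which the training responses in block $i_0$ have mean exactly $F_\zeta$. The secrets, the training sample and the learner's output are then jointly independent of $i_0$. The expected error in block $i_0$ therefore equals the overall expected excess risk, which is at most $A^2\rho/16$. By Markov's inequality, with probability at least $3/4$,
$$\|\hat f-F_\zeta\|\le A\sqrt\rho/2.\tag{S.4}$$

We next compare this with the actual experiment. The Kullback–Leibler divergence between signs with means $\mu$ and $F$ is at most their $\chi^2$ divergence, $(\mu-F)^2/(1-F^2)$. Given the secrets and $i_0$, (S.2) bounds the divergence between the actual and ideal training samples by
$$\frac nB\cdot\frac43\,(3A\varepsilon)^2=\frac{12nA^2\varepsilon^2}B=o(1).$$
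By Pinsker's inequality, (S.4) holds in the actual experiment with probability at least $3/4-o(1)$. On this event, (S.2) and (C1) give
$$\|\hat f-\mu\|\le(1/2+o(1))A\sqrt\rho.\tag{S.5}$$

In case (b), the simulated distribution itself belongs to the family by (S.2). Markov's inequality gives (S.5) directly, with probability at least $3/4$.

In either case, (S.3) and (S.5) imply
$$\mathbb E[T\mid\hat f]=\|\mu\|^2-\|\mu-\hat f\|^2\ge(3/4-o(1))A^2\rho .$$
The distinguisher thus declares "LWE" with probability at least $3/4-o(1)$. Together with Step 3, this contradicts Assumption 4.2. ∎

### A.4 Proof of Theorem 4.3

Suppose a learner has excess risk at most $n^{-\delta}\min\{1,\kappa d/n\}$ on all the stated distributions, for all large $n$. Fix an integer $L\ge\max\{2,\tau_2/\delta\}$. Let $n=m^C$, where the integer $C$ will be chosen large.

Write $U\approx V$ if $m^{-c}V\le U\le m^cV$ for all large $m$, with a constant $c$ that **does not depend on $C$**.

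*The frequency distribution.* Take $k=1$ and
$$\lambda=\left\lfloor\frac{\kappa^{1/(2L)}}{2m^3}\right\rfloor,\qquad\xi=\frac{\lambda\Gamma}{2\pi},\qquad\varepsilon=\Bigl(\frac{7m}\lambda\Bigr)^L,\qquad M=L\lambda,$$
where $\Gamma$ is Gamma with shape $L$ and unit scale. Its density is at most $t^{L-1}/(L-1)!$, so
$$\Pr(\xi<m)\le(2\pi m/\lambda)^L/L!\le\varepsilon .$$
Also $\mathbb E\xi\le M$. For large $C$,
$$\varepsilon^2\approx\kappa^{-1},\qquad\rho\approx\kappa^{-1/(2L)}.\tag{S.6}$$
Hence (C1) holds when $C$ is large.

By (3), condition (C2) holds with
$$F_\zeta(X)=Ah(X\zeta)=A\,\frac{R_\zeta(X)}{Q_\zeta(X)},$$
where
$$R_\zeta(X)=\operatorname{Re}(1+\mathrm i\lambda X\zeta)^L,\qquad Q_\zeta(X)=\bigl(1+\lambda^2(X\zeta)^2\bigr)^L .$$

*Membership in the affine model.* Both polynomials have degree at most $2L$. For $\zeta\in S$, the absolute values of their coefficients sum to at most $(1+\lambda m^3)^L$ and $(1+\lambda^2m^6)^L$, respectively. Both sums are at most $(2\lambda m^3)^{2L}\le\kappa$. In particular, $1\le Q_\zeta\le\kappa$ on the cube.

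Let $\Xi(X)\in[-1,1]^D$ list all monomials of degree at most $2L$, so $D\le(m+1)^{2L}$. Put $B=\lfloor d/(3D)\rfloor$. For large $C$, we have $B\ge1$ and $B\approx d$. Encode $(I,X)$ as
$$x=f_s(x)=e_I\otimes\Xi(X),$$
padded with zeros, and let $\mathcal X$ be the set of these vectors.

Given $\zeta_1,\dots,\zeta_B\in S$, set $\beta=0$. Let the $i$-th blocks of $\alpha$ and $\gamma$ be the coefficient vectors of $Q_{\zeta_i}/\kappa$ and $AR_{\zeta_i}/\kappa$. Then
$$\|\theta\|_\infty\le1,\qquad\langle\alpha,f_s(x)\rangle\in[1/\kappa,1],\qquad f_\theta(x)=F_{\zeta_I}(X)\in[-1,1].$$
Every distribution in Proposition A.2(a) is therefore a well-specified instance of Example 3. On these instances the learner runs in time $\mathrm{poly}(m)$.

*The amplitude.* Let $A$ be the largest integer power of two satisfying
$$A^2\le\min\Bigl\{\frac1{16},\frac B{mn\varepsilon^2}\Bigr\}.\tag{S.7}$$
Then $nA^2\varepsilon^2/B\le1/m$, as Proposition A.2(a) requires. By (S.6),
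$$\frac{A^2\rho}{16}\ge m^{-c}\kappa^{-1/(2L)}\min\Bigl\{1,\frac{\kappa d}n\Bigr\}$$
for some $c$ independent of $C$.

The choice of $L$ gives $\kappa^{1/(2L)}\le2n^{\delta/2}$. Taking $C\ge4c/\delta$ gives $m^c\le n^{\delta/4}$. For large $m$, the learner's excess risk is thus at most $A^2\rho/16$. This contradicts Proposition A.2(a). ∎

### A.5 Proof of Theorem 4.5

Suppose a learner satisfies (4). Use the construction of Section A.4 with an integer $L\ge\max\{2,1/\delta\}$, now setting
$$\kappa=m^C,\qquad d=3D,\qquad B=1,\qquad A=\tfrac14,\qquad n=\bigl(K(d\kappa)^K\kappa\bigr)^K .$$
The sample size is polynomial in $m$. For large $C$, conditions (C1), (C2) and (S.6) hold as before.

Each $F_\zeta$ belongs to the affine model. Every distribution in Proposition A.2(b) therefore has
$$\mathcal E_\kappa\le9A^2\varepsilon^2\approx\kappa^{-1}.$$
The second term of (4) equals $1/\kappa$. The learner's excess risk is hence at most $m^c\kappa^{-\delta}$, with $c$ independent of $C$.

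On the other hand, (S.6) gives $A^2\rho/16\ge m^{-c'}\kappa^{-\delta/2}$, with $c'$ independent of $C$. Taking $C>2(c+c')/\delta$ contradicts Proposition A.2(b). ∎

### A.6 Proof of Theorem 4.6

Suppose a learner has excess risk at most $n^{-\delta}\kappa d/n$ on all the stated instances, for all large $n$. Fix an integer $k\ge4\tau_2/\delta$. Let $n=m^C$, and use the notation $\approx$ from Section A.4.

*The frequency distribution.* Put
$$\lambda=\lfloor\kappa^{1/(k+2)}\rfloor,\qquad\xi\sim N\Bigl(0,\frac{\lambda^2}{2\pi^2}I_k\Bigr),\qquad\varepsilon=(4m)^{k+6}\lambda^{-k},\qquad M=k\lambda .$$
Then $h(t)=\exp(-\lambda^2\|t\|_2^2)$. Each coordinate of $\xi$ has density at most $\sqrt\pi/\lambda$, so
$$\Pr(\|\xi\|_\infty<m)\le(4m/\lambda)^k\le\varepsilon .$$
Also $\mathbb E\|\xi\|_1\le M$, and
$$\varepsilon\approx\rho\approx\kappa^{-k/(k+2)}.$$
Hence (C1) holds for large $C$.

Let $\Xi(X)\in[-1,1]^D$ list the monomials of degree at most two in the $km$ entries of $X$. Put $B=\lfloor(d-1)/D\rfloor\approx d$, and choose $A$ by (S.7).

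*Membership in the logarithmic model.* For $\zeta\in S$, define
$$Q=\lambda^2\|X\zeta\|_2^2,\qquad g_\zeta=\frac A\kappa(1+\log\kappa-Q),\qquad F_\zeta=\phi_{A,\kappa}^{-1}(g_\zeta).$$
The absolute values of the coefficients of $Q$ sum to at most $k\lambda^2m^6\le\varepsilon\kappa$. So $0\le Q\le\varepsilon\kappa$, and $g_\zeta$ is a quadratic polynomial with coefficients in $[-1,1]$.

If $Q\le\log\kappa$, then $F_\zeta=Ae^{-Q}=Ah(X\zeta)$ exactly.

If $Q>\log\kappa$, then $F_\zeta=g_\zeta$. Since $\log\kappa\ge1$ for large $m$, both $g_\zeta$ and $Ae^{-Q}$ lie in $[(A/\kappa)(1-Q),\,A/\kappa]$. They differ by at most $AQ/\kappa\le A\varepsilon$.

This proves (C2), and in particular $|F_\zeta|\le1/2$. With the encoding $x=e_I\otimes\Xi(X)$, padded with zeros, every distribution in Proposition A.2(a) is a well-specified instance of Example 2 with $\Lambda=1$.

*The amplitude.* Since $\tau_1+2\tau_2\le1$, we have $\kappa^2d/n\le8$. Hence (S.7) gives $A^2\approx d/(n\varepsilon^2)$, and
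$$\frac{A^2\rho}{16}\ge m^{-c}\,\kappa^{-2/(k+2)}\,\frac{\kappa d}n$$
for some $c$ independent of $C$.

The choice of $k$ gives $\kappa^{2/(k+2)}\le2n^{\delta/2}$. For $C\ge4c/\delta$ and large $m$, the right side is at least $n^{-\delta}\kappa d/n$. This contradicts Proposition A.2(a). ∎
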